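\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\def\e{\mathbb{E}}
\def\p{\partial}
\def\d{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of the Signs of the Third and Fourth Derivatives of Entropy along the One-Dimensional Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a real random variable and $Z$ an independent standard Gaussian, and suppose that $h(X+\sqrt tZ)$ is finite. Cheng and Geng proved that, for $t>0$, the third derivative of this entropy in $t$ is nonnegative and the fourth is nonpositive. Their fourth order proof verifies a six-term signed representation that was found numerically. We give a short, self-contained proof of both results. In terms of the derivatives of the log-density, completing one square reduces the fourth order inequality to a version of the third order inequality weighted by the squared score. One weighted identity then settles both orders. The new fourth order representation has two squares and two monomials, and its coefficients can be found by hand. The exact formulae of Cheng and Geng follow from the same calculation. No moment or log-concavity assumption is made.
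\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} differential entropy and the Fisher information of a real random variable $Y$ with smooth positive density $g$ are
\[
h(Y):=-\int g\log g\,\d y,\qquad J(Y):=\int\frac{(g')^2}{g}\,\d y.
\]
Let $Y_t:=X+\sqrt tZ$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. By de Bruijn's identity, $h(Y_t)$ grows at the rate $\frac12J(Y_t)$. Costa's entropy power inequality \cite{Costa}, of which Villani \cite{Villani} gave a short proof, implies that it is also concave in $t$.

McKean \cite{McKean} asked about the higher derivatives. Cheng and Geng \cite{CG} showed that the signs continue to alternate at orders three and four, and conjectured that they alternate at every order. For log-concave $X$, order five was obtained by Zhang, Anantharam and Geng \cite{ZAG} using linear matrix inequalities, and in every dimension by Wang \cite{Wang}. For general $X$, Gu and Sellke \cite{GS} found a counterexample at order five. The theorem of Cheng and Geng therefore reaches the last order before the alternation breaks down.

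The proof in \cite{CG} works with the derivatives of the density. It establishes thirteen integration by parts identities for the two orders, and then verifies a sum of six nonnegative terms whose coefficients come from a numerical search. Guo, Yuan and Gao \cite{GYG} reproved both signs by semidefinite programming. Hung \cite{Hung} extended them to Tsallis entropies using the systematic integration by parts of J\"ungel and Matthes \cite{JM}, and Wu, Yu and Guo \cite{WYG} treated R\'enyi entropies by semidefinite optimization. In another direction, Ledoux \cite{Ledoux} used $\Gamma$-calculus to express the derivatives of $h(Y_t)$ through those of the log-density; see also Mansanarez, Poly and Swan \cite[Sec.~1]{MPS}. At orders three and four these expressions are very short, but their signs are not visible.

In this paper we obtain the signs directly from Ledoux's expressions, which we rederive in a few lines. The strategy of integrating by parts to reach a sum of squares is that of \cite{CG}, and our third order square is theirs in different variables. What is new, to our knowledge, is the passage from the fourth order to the third. After one square is completed, every remaining term contains the squared score as a factor, and what is left is a weighted third order problem. This replaces the numerical search by two small integer choices and a few linear equations.

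Section~\ref{sec:main} states the results, and Section~\ref{sec:pre} sets up the calculus. The two signs are proved in Sections~\ref{sec:3} and~\ref{sec:4}. Section~\ref{sec:alt}, which is not needed for the signs, explains the coefficients and recovers the fourth order formula of \cite{CG}. Section~\ref{sec:con} concludes.

\section{The high-order derivatives}\label{sec:main}
Throughout, $X$ is an arbitrary real random variable and $t>0$. The density of $Y_t$,
\[
f(y,t)=\e\left[\frac1{\sqrt{2\pi t}}e^{-\frac{(y-X)^2}{2t}}\right],
\]
is smooth and positive, and it solves the heat equation $\p_tf=\frac12\p_y^2f$.

\underline{Notation}: A prime always denotes $\p_y$. We write $f_n:=\p_y^nf$ and $\av{\varphi}:=\int f\varphi\,\d y$, and set
\[
a:=\frac{f'}{6f},\qquad b:=a',\qquad c:=a'',\qquad d:=a'''.
\]
Thus $6a$ is the score and $J(Y_t)=36\av{a^2}$. The factor $6$ only serves to clear denominators.

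\begin{Theorem}\label{thm:3}
For every $X$ and every $t>0$,
\begin{align}
\frac{\p^2}{\p t^2}J(Y_t)&=36\av{(c+12ab+12a^3)^2+\tfrac{144}5a^6}\label{eq:thm3}\\
&=\int f\left(\frac{f_3}f-\frac{f_1f_2}{f^2}+\frac13\frac{f_1^3}{f^3}\right)^2+\frac{f_1^6}{45f^5}\,\d y\ \geq\ 0.\label{eq:CG3}
\end{align}
\end{Theorem}

\begin{Theorem}\label{thm:4}
For every $X$ and every $t>0$,
\begin{align}
-\frac{\p^3}{\p t^3}J(Y_t)=36\Big\langle&\left(d+16ac+14b^2+85a^2b+\tfrac{125}3a^4\right)^2\notag\\
&+10a^2(c+15ab+15a^3)^2+25a^4b^2+\tfrac{1025}9a^8\Big\rangle\ \geq\ 0.\label{eq:thm4}
\end{align}
\end{Theorem}

We state the theorems for $J(Y_t)$ because it is always finite. The entropy $h(Y_t)$ is either finite for all $t>0$ or equal to $+\infty$ for all $t>0$. In the first case de Bruijn's identity
\begin{equation}\label{eq:dB}
\frac{\p}{\p t}h(Y_t)=\frac12J(Y_t)
\end{equation}
holds; the Appendix proves these facts without moment assumptions. Hence, whenever the entropy is finite,
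\[
\frac{\p^3}{\p t^3}h(Y_t)\geq0\qquad\text{and}\qquad\frac{\p^4}{\p t^4}h(Y_t)\leq0.
\]
Formula \eqref{eq:CG3} is that of \cite[Theorem~1]{CG}. The formula of \cite[Theorem~2]{CG} is Corollary~\ref{cor:CG} below.

Both proofs start from the following two cases of Ledoux's formula \cite{Ledoux}, proved in the next section.

\begin{Lemma}\label{lem:der}
For every $X$ and every $t>0$,
\[
\frac{\p^2}{\p t^2}J(Y_t)=36\av{c^2-12b^3},\qquad
-\frac{\p^3}{\p t^3}J(Y_t)=36\av{d^2-72bc^2+216b^4}.
\]
\end{Lemma}

\section{Preliminaries}\label{sec:pre}
\subsection{Properties of $f(y,t)$}
Let $\mathcal A$ be the set of real polynomials in the ratios $f_n/f$, $n\geq1$. By the quotient rule and the heat equation, $\mathcal A$ is closed under $\p_y$ and $\p_t$. In particular it contains $a,b,c,d$. For $\varphi\in\mathcal A$ put
\begin{equation}\label{eq:D}
D\varphi:=\frac1f\left(\p_t-\tfrac12\p_y^2\right)(f\varphi)=\p_t\varphi-\tfrac12\varphi''-6a\varphi'\in\mathcal A.
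\end{equation}

\begin{Proposition}\label{prop:reg}
For every $\varphi\in\mathcal A$ and $t>0$, the function $f\varphi$ is integrable, and
\[
\av{\varphi'+6a\varphi}=0,\qquad\frac{\p}{\p t}\av{\varphi}=\av{D\varphi}.
\]
\end{Proposition}
\begin{IEEEproof}
The integrability argument is that of \cite{Costa,CG}. Let $H_n$ be the $n$th Hermite polynomial for the standard Gaussian weight. Differentiating the Gaussian kernel gives $f_n/f=(-1)^nt^{-n/2}\,\e[H_n(Z)\mid Y_t=y]$. By Jensen's inequality,
\[
\av{|f_n/f|^k}\leq t^{-nk/2}\,\e|H_n(Z)|^k\qquad(k\geq1).
\]
By H\"older's inequality, $\av{|\varphi|}$ is therefore locally bounded in $t>0$ for every $\varphi\in\mathcal A$.

Both $f\varphi$ and $(f\varphi)'=f(\varphi'+6a\varphi)$ are integrable, so $\int(f\varphi)'\,\d y=0$. This is the first identity. Likewise $\int(f\varphi)''\,\d y=0$, so Fubini's theorem and \eqref{eq:D} give
\[
\av{\varphi}(t)-\av{\varphi}(s)=\int_s^t\av{D\varphi}(\tau)\,\d\tau\qquad(0<s<t).
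\]
Thus the average of every element of $\mathcal A$, including $D\varphi$, is continuous in $t$. The second identity follows.
\end{IEEEproof}

\subsection{Integration by parts}
Write $\varphi\simeq\psi$ when $\av\varphi=\av\psi$. The first identity of Proposition~\ref{prop:reg}, applied to a product, reads
\begin{equation}\label{eq:ibp}
\varphi\psi'\simeq-(\varphi'+6a\varphi)\psi.
\end{equation}
Taking $(\varphi,\psi)=(1,a^{i+1})$ and $(\varphi,\psi)=(a^i,b^{j+1})$ gives, for integers $i\geq1$ and $j\geq0$,
\begin{equation}\label{eq:mon}
a^ib\simeq-\frac{6a^{i+2}}{i+1},\qquad
a^ib^jc\simeq-\frac{i\,a^{i-1}b^{j+2}+6a^{i+1}b^{j+1}}{j+1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:der}}
\begin{IEEEproof}
Since $fa=f'/6$ solves the heat equation, $Da=0$. Differentiating \eqref{eq:D} in $y$ gives $D(\varphi')=(D\varphi)'+6b\varphi'$, so $Db=6b^2$ and $Dc=18bc$. The chain rule $D(\varphi^k)=k\varphi^{k-1}D\varphi-\binom k2\varphi^{k-2}(\varphi')^2$ now yields
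\begin{align*}
D(a^2)&=-b^2,\\
D(-b^2)&=c^2-12b^3,\\
D(c^2-12b^3)&=(36bc^2-d^2)-12(18b^4-3bc^2)=-(d^2-72bc^2+216b^4).
\end{align*}
Apply Proposition~\ref{prop:reg} three times, starting from $J(Y_t)=36\av{a^2}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:3}}\label{sec:3}
The next lemma is used with $k=0$ for Theorem~\ref{thm:3} and with $k=2$ for Theorem~\ref{thm:4}.

\begin{Lemma}\label{lem:w}
For every integer $k\geq0$ and all real $\lambda,\mu$,
\[
a^k(c+\lambda ab+\mu a^3)^2\simeq a^k\left[c^2-(k+1)\lambda b^3+\big(\lambda^2-6\lambda-2(k+3)\mu\big)a^2b^2+\left(\mu^2-\frac{12\mu(\lambda-6)}{k+5}\right)a^6\right].
\]
\end{Lemma}
\begin{IEEEproof}
Expand the square. By \eqref{eq:mon}, the two cross terms containing $c$ satisfy
\begin{align*}
2\lambda a^{k+1}bc&\simeq-(k+1)\lambda a^kb^3-6\lambda a^{k+2}b^2,\\
2\mu a^{k+3}c&\simeq-2(k+3)\mu a^{k+2}b^2-12\mu a^{k+4}b.
\end{align*}
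The total coefficient of $a^{k+4}b$ is then $2\mu(\lambda-6)$, and $a^{k+4}b\simeq-6a^{k+6}/(k+5)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
For $k=0$ and $\lambda=\mu=12$, Lemma~\ref{lem:w} reads
\[
(c+12ab+12a^3)^2\simeq c^2-12b^3-\tfrac{144}5a^6.
\]
With Lemma~\ref{lem:der}, this is \eqref{eq:thm3}. Repeated differentiation of $f'=6af$ gives
\begin{equation}\label{eq:dict}
\frac{f_1}f=6a,\qquad\frac{f_2}f=6(b+6a^2),\qquad\frac{f_3}f=6(c+18ab+36a^3).
\end{equation}
So the expression squared in \eqref{eq:CG3} equals $6(c+12ab+12a^3)$. Since $6^6/45=36\cdot\frac{144}5$, formulae \eqref{eq:thm3} and \eqref{eq:CG3} agree.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:4}}\label{sec:4}
We look for one square that accounts for all three terms of $d^2-72bc^2+216b^4$. Its coefficients are kept as letters, so that the same calculation also serves in Section~\ref{sec:alt}.

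\begin{Lemma}\label{lem:sq}
For real $\alpha,p,q,r$, let $Q:=d+\alpha ac+pb^2+qa^2b+ra^4$. Put $\kappa:=\alpha-6$, $A:=\kappa p-2q$ and $B:=\kappa q-4r$. Then
\begin{align*}
Q^2\simeq{}&d^2-(\alpha+4p)bc^2+\left(p^2-\tfrac23A\right)b^4\\
&+a^2\Big[(\alpha\kappa-2q)c^2+(2pq-4A-3B)b^3\\
&\qquad\quad+(q^2+2pr-6B-10\kappa r)a^2b^2+r\left(r-\tfrac{12}7(q-6\kappa)\right)a^6\Big].
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Write $Q=(d+\alpha ac)+G$ with $G=pb^2+qa^2b+ra^4$. By \eqref{eq:ibp}, we have $2acd=a(c^2)'\simeq-(b+6a^2)c^2$ and $Gd\simeq-(G'+6aG)c$. Hence
\begin{align*}
(d+\alpha ac)^2&\simeq d^2-\alpha bc^2+\alpha\kappa a^2c^2,\\
2G(d+\alpha ac)&\simeq2c(\kappa aG-G')=-4pbc^2-2qa^2c^2+2A\,ab^2c+2B\,a^3bc+2\kappa r\,a^5c,\\
G^2&=p^2b^4+2pq\,a^2b^3+(q^2+2pr)a^4b^2+2qr\,a^6b+r^2a^8.
\end{align*}
Add these three lines and substitute, in order, the following cases of \eqref{eq:mon}:
\[
ab^2c\simeq-\tfrac13b^4-2a^2b^3,\quad a^3bc\simeq-\tfrac32a^2b^3-3a^4b^2,\quad a^5c\simeq-5a^4b^2-6a^6b,\quad a^6b\simeq-\tfrac67a^8.
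\]
This gives the stated formula.
\end{IEEEproof}

The bracket in Lemma~\ref{lem:sq} contains exactly the four monomials of the bracket in Lemma~\ref{lem:w}. This is the reduction to the third order.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:4}]
Take $(\alpha,p,q,r)=(16,14,85,\frac{125}3)$ in Lemma~\ref{lem:sq}, so that $\kappa=10$, $A=-30$ and $3B=2050$. Take $k=2$ and $\lambda=\mu=15$ in Lemma~\ref{lem:w}. We obtain
\begin{align*}
Q^2&\simeq d^2-72bc^2+216b^4+a^2\left[-10c^2+450b^3+125a^2b^2-\tfrac{3125}{63}a^6\right],\\
10a^2(c+15ab+15a^3)^2&\simeq a^2\left[10c^2-450b^3-150a^2b^2-\tfrac{450}7a^6\right].
\end{align*}
Adding,
\[
Q^2+10a^2(c+15ab+15a^3)^2\simeq d^2-72bc^2+216b^4-25a^4b^2-\tfrac{1025}9a^8.
\]
With Lemma~\ref{lem:der}, this is \eqref{eq:thm4}.
\end{IEEEproof}

\section{Alternative signed representations}\label{sec:alt}
\subsection{How the coefficients are found}
Fix $p$ in Lemma~\ref{lem:sq}. Matching the terms $-72bc^2$ and $216b^4$ gives two successive linear equations, with solution
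\[
\alpha=72-4p,\qquad q=162+33p-\tfrac{11}4p^2.
\]
To cancel $a^2c^2$, the second square must then have the multiplier
\[
2q-\alpha\kappa=-\tfrac{43}2p^2+618p-4428.
\]
The only integers for which this is positive are $p=14$ and $p=15$. Take $p=14$, and take $\mu=\lambda$ as in the proof of Theorem~\ref{thm:3}. Cancelling $a^2b^3$, the only remaining monomial without a sign, forces $12r=30\lambda+50$. The terms left beside the two squares are
\[
\big(35-10(\lambda-14)^2\big)a^4b^2+\tfrac17\big(r(300-7r)+10\lambda(5\lambda-72)\big)a^8.
\]
Among integers, the first coefficient is positive only for $\lambda=13,14,15$. For $\lambda=15$ both summands of the second coefficient are positive as well.

\subsection{The representation of Cheng and Geng}
Other values of the parameters in Lemmas~\ref{lem:w} and~\ref{lem:sq} give the original fourth order formula.

\begin{Corollary}[{\cite[Theorem~2]{CG}}]\label{cor:CG}
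If $h(Y_t)$ is finite, then for $t>0$,
\begin{align*}
\frac{\p^4}{\p t^4}h(Y_t)=-\frac12\int{}&f\left(\frac{f_4}f-\frac65\frac{f_1f_3}{f^2}-\frac7{10}\frac{f_2^2}{f^2}+\frac85\frac{f_1^2f_2}{f^3}-\frac12\frac{f_1^4}{f^4}\right)^2\\
&+f\left(\frac25\frac{f_1f_3}{f^2}-\frac13\frac{f_1^2f_2}{f^3}+\frac9{100}\frac{f_1^4}{f^4}\right)^2
+f\left(-\frac4{100}\frac{f_1^2f_2}{f^3}+\frac4{100}\frac{f_1^4}{f^4}\right)^2\\
&+\frac1{300}\frac{f_2^4}{f^3}+\frac{56}{90000}\frac{f_1^4f_2^2}{f^5}+\frac{13}{70000}\frac{f_1^8}{f^7}\,\d y.
\end{align*}
\end{Corollary}
\begin{IEEEproof}
Substitute \eqref{eq:dict} and $f_4/f=6(d+24ac+18b^2+216a^2b+216a^4)$. The six terms of the integrand, divided by $36f$, become the entries in the first column below, where
\[
\widetilde Q=d+16.8\,ac+13.8\,b^2+93.6\,a^2b+43.2\,a^4.
\]
All decimals are exact. The other columns give the coefficients of each term up to $\simeq$. The first row is Lemma~\ref{lem:sq} with $\kappa=10.8$, $A=-38.16$ and $B=838.08$. The second is Lemma~\ref{lem:w} with $k=2$. The remaining rows need only $a^6b\simeq-\frac67a^8$.
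\[
\begin{array}{l|rrrrrr}
 & d^2-72bc^2 & b^4 & a^2c^2 & a^2b^3 & a^4b^2 & a^8/7\\ \hline
\rule{0pt}{2.8ex}\widetilde Q^2 & 1 & 215.88 & -5.76 & 221.76 & 259.2 & -1866.24\\
5.76\,a^2(c+13ab+14.1a^3)^2 & 0 & 0 & 5.76 & -224.64 & -288 & 1193.8752\\
2.0736\,a^4b^2 & 0&0&0&0& 2.0736 & 0\\
0.12\,(b+6a^2)^4 & 0 & 0.12 & 0 & 2.88 & 25.92 & 466.56\\
0.8064\,a^4(b+6a^2)^2 & 0&0&0&0& 0.8064 & 145.152\\
60.6528\,a^8/7 & 0&0&0&0&0& 60.6528\\ \hline
\text{sum} & 1 & 216 & 0&0&0&0
\end{array}
\]
The sum is $d^2-72bc^2+216b^4$, so the claim follows from Lemma~\ref{lem:der} and \eqref{eq:dB}.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
In one dimension, the third order sign is Lemma~\ref{lem:w} with weight $1$, and the fourth order sign is the same lemma with weight $a^2$, applied after one square has been completed. The last step depends on two leftover coefficients being positive. By the counterexample of \cite{GS}, no such reduction can give the sign of the fifth derivative for arbitrary $X$.

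\appendix[Proof of de Bruijn's identity]
Let $\eta:=-f\log f$. The heat equation gives $\p_t\eta=\frac12\eta''+\frac12(f')^2/f$. Choose a smooth, even, compactly supported function $\chi$ that is nonincreasing on $[0,\infty)$ and has $\chi(0)=1$, and put $\chi_R(y):=\chi(y/R)$. For $0<s<t$,
\[
\int\chi_R\,\eta(y,t)\,\d y=\int\chi_R\,\eta(y,s)\,\d y+\frac12\int_s^t\!\!\int\left(\chi_R''\,\eta+\chi_R\frac{(f')^2}f\right)\d y\,\d\tau.
\]
For $\tau\geq s$ we have $f\leq(2\pi s)^{-1/2}$. Hence $\eta$ is bounded there, and its negative part is at most a constant times $f$, so that part is integrable. The term containing $\chi_R''$ is $O(1/R)$. Letting $R\to\infty$, monotone convergence gives
\[
h(Y_t)=h(Y_s)+\frac12\int_s^tJ(Y_\tau)\,\d\tau\qquad\text{in }(-\infty,+\infty].
\]
By Proposition~\ref{prop:reg}, $J(Y_\tau)$ is finite and continuous. So $h(Y_t)$ is finite for all $t>0$ or for none, and in the first case \eqref{eq:dB} holds.

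\end{document}
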